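# Minmax Regret Maximal Covering with Edge Demands in Subquartic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the location of one facility anywhere on a network with $m$ edges, where demand is spread along the edges and only lower and upper bounds on it are known. The aim is to minimise the maximal regret in covered demand. The known running times for this problem exceed $m^4$. For demand realisations that are constant on each edge, we give an exact algorithm with expected running time $O(m^{4-\delta})$, where $\delta>0$ is an absolute constant. It applies to every network and to arbitrary real data. For linear realisations, we give a randomised $(1+\varepsilon)$-approximation that runs in $O(m^3\varepsilon^{-2}\log^2(m/\varepsilon))$ time.

## 1 Introduction

The Maximal Covering Location Problem of Church and ReVelle [13] asks where to place facilities so that as much demand as possible lies within a given distance of them. Berman, Kalcsics and Krass [6] treated the network version with a known demand spread along the edges. Berman and Wang [7] studied minmax regret for gradual covering with uncertain demand at the nodes.

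Baldomero-Naranjo, Kalcsics and Rodríguez-Chía [3] combined edge demand with interval uncertainty in the Minmax Regret Maximal Covering Location Problem with Edge Demand (MMR-EMCLP). They state running times of $O(m\lambda_3(m^3))$ for constant realisations and $O(m\lambda_{10}(m^3))$ for linear ones, where $\lambda_s$ is the slightly superlinear Davenport–Schinzel function. We know of no later improvement. The exponent four has a natural source: there are $O(m^2)$ relevant subedges for the facility, and each is compared with $O(m^2)$ alternative locations.

In this paper we lower the exponent:

| Realisations | Bound in [3] | This paper |
|---|---|---|
| Constant | $O(m\lambda_3(m^3))$, exact | $O(m^{4-\delta})$ expected, exact (Theorem 3) |
| Linear | $O(m\lambda_{10}(m^3))$, exact | $O(m^3\varepsilon^{-2}\log^2(m/\varepsilon))$, factor $1+\varepsilon$ (Theorem 4) |

The first result builds on recent work in fine-grained complexity. Alman and Vassilevska Williams [2] obtained polynomial speed-ups for 3SUM and all-pairs shortest paths. Faster algorithms for finding hypercliques followed [1, 10, 16], and Bringmann and Gorbachev [9] showed how to list hypercliques efficiently. We use their listing theorem as a black box.

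Dudek et al. [15] reduce the detection of arithmetic progressions in a bounded range of integers to hypercliques. They use the classical parametrisation in which each linear form ignores one variable, and we borrow this idea. Their reduction does not apply here, because our coordinates are real numbers at arbitrarily many scales and our objective contains products of real data.

We overcome the first difficulty by a random sampling procedure, analysed with the Balog–Szemerédi–Gowers theorem. Chan and Lewenstein [11] used that theorem earlier for structured 3SUM instances. We overcome the second by covering semialgebraic conditions with cylinder intersections, an algorithmic relative of the regularity lemmas in [12, 21].

Section 2 fixes the notation. Sections 3 and 4 deal with constant and linear realisations, and Section 5 lists open questions. The appendix states the external results that we use.

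## 2 Definitions and Problem Description

Let $G=(V,E)$ be a connected network with $m\ge2$ edges of positive lengths $\ell_e$. We also write $G$ for its set of points, and $d$ for the shortest-path distance. A facility at $x\in G$ covers the points within distance $R$ of $x$. Parametrise each edge $e$ by $[0,1]$, and let $C_e(x)\subseteq[0,1]$ be its covered part and $c_e(x)$ the measure of that part.

A realisation $w$ consists of functions $w_e$ on $[0,1]$ with $lb_e\le w_e\le ub_e$. Realisations and bounds are constant on each edge in Section 3 and linear on each edge in Section 4. Put

$$g(x,w)=\sum_{e\in E}\int_{C_e(x)}w_e(u)\,du,\qquad r(x,y)=\max_w\big(g(y,w)-g(x,w)\big),\qquad r(x)=\max_{y\in G}r(x,y).$$

The MMR-EMCLP asks for a point $x^*$ attaining $r^*=\min_{x\in G}r(x)$.

We work on the real RAM with the four arithmetic operations, comparisons, and random integers of $O(\log m)$ bits. No floor operation on reals is needed. Section 4 also uses square roots and uniform random numbers in $[0,1)$. The notation $\tilde O$ hides polylogarithmic factors, $a^+=\max\{a,0\}$ and $[b]=\{1,\dots,b\}$. Distances between nodes are computed beforehand in $O(m^3)$ time.

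### 2.1 Singularity points

The next lemma is essentially from [6]. We record the slopes, because our method depends on them.

**Lemma 1.** *Let $x$ move along an edge $e_x$ with arc length $s$. For every $e\in E$, the function $\ell_ec_e(x)$ is continuous and piecewise affine in $s$, with $O(1)$ pieces and slopes in $\{0,\pm1,\pm2\}$.*

**Proof.** Let $e=[i,j]$. The functions $a_i=(R-d(x,i))^+$ and $a_j=(R-d(x,j))^+$ have $O(1)$ pieces, with slopes in $\{0,\pm1\}$. If $e\ne e_x$, then $\ell_ec_e(x)=\min\{\ell_e,a_i+a_j\}$. If $e=e_x$ and $s$ is measured from $i$, the uncovered length is $(s-R-a_i)^++(\ell_e-s-R-a_j)^+$. The first term has slopes in $\{0,1,2\}$ and the second in $\{0,-1,-2\}$. ∎

The *partition points* of an edge are its ends and the breakpoints of all functions $c_e$ on it. Two consecutive ones bound a *partition edge*. Each edge has $O(m)$ partition points, so the set $PP$ of all of them has size $O(m^2)$.

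## 3 The Unknown Constant Demand Case

For constant realisations, $r(x,y)=\sum_e r_e(x,y)$, where

$$r_e(x,y)=\max\big\{lb_e\,(c_e(y)-c_e(x)),\ ub_e\,(c_e(y)-c_e(x))\big\}.\tag{1}$$

Thus $r(x,y)$ is convex on every product of two partition edges. In particular, its maximum over $y$ in an edge is attained at a partition point. For fixed $y$, the function $r(\cdot,y)$ has $O(m)$ affine pieces on each edge (compare [3, Section 3]).

Let $s$ and $t$ be the arc lengths of $x$ and $y$ on their edges. By Lemma 1, $r_e$ changes its expression only along level lines of the eight forms

$$(L_1,\dots,L_8)=(s,\ t,\ s+t,\ s-t,\ s+2t,\ s-2t,\ 2s+t,\ 2s-t).$$

This leads to the following auxiliary problem.

**Ridge problem of size $h$.** We are given sets $S,T\subset\mathbb R$ with at most $h$ elements each, and continuous piecewise affine functions $F_1,\dots,F_8$ on $\mathbb R$ with at most $h$ breakpoints each. For $F=\sum_\theta F_\theta\circ L_\theta$, compute $\max_{t\in T}F(s,t)$ for every $s\in S$.

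Sections 3.1 and 3.2 solve this problem in subquadratic time, and Section 3.3 returns to the network. All procedures in this section always give the correct answer. Only their running times are random.

### 3.1 Maxima over tables

A *$\theta$-table* is a function $[b]^8\to\mathbb R$ that does not depend on the coordinate $v_\theta$ of its argument $v$. It is stored in $b^7$ cells. A *cylinder intersection* is a set $\{v:u_1(v)=\dots=u_8(v)=1\}$, where each $u_\theta$ is a $\theta$-table with values in $\{0,1\}$. By Theorem A in the appendix, there is $\delta_0\in(0,1]$ such that a cylinder intersection $C$ can be listed in $\tilde O(b^{8-\delta_0}+|C|)$ time.

A *formula* means a first-order formula over the ordered field of reals. By quantifier elimination [4], a fixed formula is equivalent to a Boolean combination of polynomial sign conditions, and so can be evaluated in constant time.

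**Lemma 2.** *For every formula $\Phi$ there is a constant $c$ with the following property. Given tables $u_1,\dots,u_k$ and an integer $q\ge2$, let $Z=\{v:\Phi(u_1(v),\dots,u_k(v))\}$. In $O(q^cb^7)$ time one can construct $O(q^c)$ disjoint cylinder intersections whose union always contains $Z$ and has expected size at most $|Z|+O(b^8/q)$.*

**Proof.** Assign to each table a type $\theta$ for which it is a $\theta$-table, and let $k_\theta$ be the number of tables of type $\theta$. We use induction on $(k_1,\dots,k_8)$ in lexicographic order, for all formulas at once. If there are no tables, $Z$ is empty or equals $[b]^8$.

Otherwise let $\theta$ be the least type present. Let $u$ be a table of this type and $\mathbf w$ the list of the other tables. Write $\Phi$ without quantifiers. Substituting $\mathbf w(v)$ into its polynomials gives univariate polynomials. Call the real roots of the non-zero ones the *roots of $v$*. There are $O(1)$ of them, and the truth value of $\Phi(\cdot,\mathbf w(v))$ is constant on any interval that avoids them.

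Draw $i_1,\dots,i_q\in[b]$ independently and uniformly. Let $v^i$ denote $v$ with $v_\theta$ replaced by $i$. The roots of $v^{i_1},\dots,v^{i_q}$ divide $\mathbb R$ into points and open intervals. Let $J(v)$ be the part containing $u(v)$.

The *label* of $v$ records whether $J(v)$ is a point. For each end of $J(v)$, it also records either that this end is infinite, or which root of which sample it is, with ties broken in a fixed way. There are $O(q^2)$ labels. The label does not depend on $v_\theta$. Comparisons between roots are given by fixed formulas, so all labels can be computed in $O(qb^7)$ time.

For a label $\lambda$, let $Z_\lambda$ consist of those $v$ for which the roots named by $\lambda$ exist and the point or interval they describe contains some $\xi$ with $\Phi(\xi,\mathbf w(v))$. This set is defined by one of finitely many formulas in the tables $\mathbf w(v)$, $\mathbf w(v^i)$ and $\mathbf w(v^{i'})$, where $i,i'$ are the samples named by $\lambda$. Tables of type $\theta$ are unchanged by the substitutions, and a table of a larger type yields three tables of that type. Hence $(k_1,\dots,k_8)$ has decreased.

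Apply the induction hypothesis to each $Z_\lambda$ with parameter $q^3$, and intersect the resulting sets with the set of points labelled $\lambda$. This gives $q^{O(1)}$ disjoint cylinder intersections covering $Z$, in $q^{O(1)}b^7$ time. The recursive calls add $O(q^2\cdot b^8/q^3)$ points in expectation.

It remains to count the points $v\notin Z$ that lie in $Z_\lambda$ for their own label $\lambda$. For such a point, $J(v)$ is an open interval containing a root of $v$. Fix the other coordinates and take $v_\theta$ uniformly at random. Then $v_\theta$ is the only one of $v_\theta,i_1,\dots,i_q$ that supplies the largest root $\le u(v)$, or the only one that supplies the smallest root $\ge u(v)$. At most two of these $q+1$ exchangeable variables have this property. The probability is therefore at most $2/(q+1)$. ∎

A *fibre* is a subset of $[b]^8$ obtained by fixing $v_2,\dots,v_8$.

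**Lemma 3.** *Fix a formula $\Phi$ and a polynomial $f$, both evaluated on a list of tables. There is $\delta_1\in(0,1]$ such that the maximum of $f$ over the points satisfying $\Phi$ can be computed for all fibres in $O(b^{8-\delta_1})$ expected time. An empty maximum is $-\infty$.*

**Proof.** Sample $q$ values of $v_1$, and find in each fibre the best value $\tau$ among the sampled points satisfying $\Phi$. Both $\tau$ and a flag for $\tau=-\infty$ can be stored as $1$-tables. Let $Z$ be the set of points satisfying $\Phi$ and $f>\tau$. By exchangeability, $\mathbb E|Z|\le b^8/(q+1)$.

Cover $Z$ by Lemma 2, list all the cylinder intersections, and test the listed points. This takes $\tilde O(q^cb^{8-\delta_0}+b^8/q)$ expected time. Take $q=\lceil b^{\delta_0/(c+1)}\rceil$. ∎

### 3.2 The ridge problem

Call the elements of $S$ *columns*, those of $T$ *rows*, and those of $S\times T$ *grid points*. Let $A_1=S$, $A_2=T$, and for $\theta\ge3$ let $A_\theta$ be the set of breakpoints of $F_\theta$. The *ranks* of a point $z\in\mathbb R^2$ are

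$$k_\theta(z)=|\{a\in A_\theta:a\le L_\theta(z)\}|.$$

We use positive integer parameters $\Delta,p,b$, and put

$$P=\Delta p,\qquad W=\Delta^5p,\qquad N=h/p.$$

For $\theta\ge3$, every $p$-th element $a$ of $A_\theta$ defines a *marker*, namely the line $L_\theta=a$. There are at most $6N$ markers. A *run* is a maximal sequence of consecutive grid points in one row or one column on which all numbers $\lfloor k_\theta/p\rfloor$, $\theta\ge3$, are constant. It is *long* if it has more than $P$ points, and *short* otherwise.

A grid point is *hard* if both its runs are short and it lies outside the first and last $P$ rows and columns. Long runs can be handled with convex hulls. Hard points are handled by the following random construction.

Write $L_\theta=\alpha_\theta s+\beta_\theta t$ and let $d_\theta=(\beta_\theta,-\alpha_\theta)$. Choose $z_0$ uniformly from $S\times T$. For $\theta\in[8]$, choose $\xi'_\theta,\xi_\theta(1),\dots,\xi_\theta(b)$ uniformly from $S\cup T$. All choices are independent. The resulting *box* is the family of points

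$$z(v)=z_0+\sum_{\theta=1}^8\big(\xi_\theta(v_\theta)-\xi'_\theta\big)d_\theta,\qquad v\in[b]^8.$$

Since $L_\theta(d_\theta)=0$, the rank $k_\theta(z(v))$ is a $\theta$-table. The box *captures* a grid point $z$ if, for some $v$, we have $|k_\theta(z)-k_\theta(z(v))|\le W$ for all $\theta$.

**Lemma 4.** *There are absolute integer constants $c\ge2$ and $\Delta_0$ such that the following holds whenever $\Delta\ge\Delta_0$, $p\ge\Delta^3$ and $N\ge\Delta^cb^8$. With fewer than $h^2/\Delta$ exceptions, each hard point is captured by a random box with probability at least $\Delta^{-c}b^8/N^2$.*

**Proof.** It suffices to find a point with this capture probability in an arbitrary set $\Pi$ of at least $h^2/\Delta$ hard points. We write $\lesssim$ and $\gtrsim$ for inequalities up to a factor $\Delta^{O(1)}$, whose exponent is absolute and does not depend on $c$.

*Step 1: choosing a scale.* Number the columns in increasing order and put $\rho(s_\nu)=\min\{s_{\nu+P}-s_\nu,\ s_\nu-s_{\nu-P}\}$. Define $\rho$ for rows in the same way. Assume that $\rho(s)\le\rho(t)$ for at least half of the points $(s,t)\in\Pi$. The other case is the same with the coordinates exchanged.

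The horizontal run of a hard point $(s_\nu,t)$ is short. So some marker crosses row $t$ inside $[s_{\nu-P},s_{\nu+P}]$ and within distance $\rho(s_\nu)$ of $s_\nu$. Fix one such marker as the *witness* of the point. In a given row, a marker is the witness of at most $2P+1$ points.

Choose $\Pi_0\subseteq\Pi$ of size at least $h^2/(12\Delta)$ on which $\rho(s)\le\rho(t)$ and all witnesses belong to the same form $L=\alpha s+\beta t$. Note that $\alpha\beta\ne0$.

By the Cauchy–Schwarz inequality, there are at least $|\Pi_0|^2/(2h)$ triples $(s,t,t')$ with $(s,t),(s,t')\in\Pi_0$ and $\rho(t')\le\rho(t)$. Fix the most frequent $t'$. Rescale the plane so that $\rho(t')=1$, which does not affect capture. We obtain a set $\Pi_1\subseteq\Pi_0$ of $\Omega(h^2/\Delta^2)$ points with $\rho(s)\le1\le\rho(t)$. A *unit interval* will mean $[i,i+1)$ with $i\in\mathbb Z$. Then:

- (a) Every column of $\Pi_1$ has at least $P$ elements of $S$ within distance $1$.
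- (b) Every unit interval contains at most $2P$ rows of $\Pi_1$.
- (c) If $z\in\Pi_1$ has witness $L=a$, then $|L(z)-a|\le2$.

*Step 2: removing crowded and isolated points.* First remove each $z\in\Pi_1$ such that, for some $\theta$, more than $W$ elements of $A_\theta$ lie within distance $200$ of $L_\theta(z)$. For each $\theta$, these values $L_\theta(z)$ lie in $O(h/W)$ unit intervals.

If $\theta\ge2$, such an interval and a column confine $t$ to a range of length at most $1$. By (b), this removes $O((h/W)\,hP)$ points. If $\theta=1$, such an interval and a witness confine $t$ to a range of length $O(1)$, by (c). The range contains $O(P)$ rows of $\Pi_1$, each with $O(P)$ points having that witness. This removes $O((h/W)\,NP^2)$ points. Both bounds are $O(h^2/\Delta^3)$.

Next remove each point whose row lies in a unit interval with fewer than $p/\Delta^3$ elements of $T$. A column and a witness confine $t$ to $O(1)$ unit intervals. So this removes $O(hNp/\Delta^3)=O(h^2/\Delta^3)$ points.

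If $\Delta_0$ is large, $\Omega(h^2/\Delta^2)$ points remain. Let $\Pi_2$ consist of those with the most frequent value of $\lfloor s\rfloor$ modulo $3$. Put

$$\Gamma=\{(\lfloor s\rfloor,\lfloor t\rfloor):(s,t)\in\Pi_2\},$$

and let $X$ and $Y$ be its two projections. We have $|X|=O(N)$ by (a), $|Y|\le\Delta^3N$ by the second removal, and $|L(\Gamma)|=O(N)$ by (c). By the first removal, $|\Gamma|\ge|\Pi_2|/W^2\gtrsim N^2$.

*Step 3: additive structure.* Delete from $X$ the elements that have fewer than $|\Gamma|/(2|X|)$ points of $\Gamma$ above them, and delete those points. At least half of $\Gamma$ remains. Apply Theorem B to the dilated sets $\alpha\cdot X$ and $\beta\cdot Y$, with the pairs given by $\Gamma$. We obtain $X_0\subseteq X$ with $|X_0|\gtrsim N$ such that

$$|\lambda_1\cdot X_0+\dots+\lambda_k\cdot X_0|\lesssim N\tag{2}$$

whenever $k$ and the integers $\lambda_1,\dots,\lambda_k$ are bounded by an absolute constant.

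There are $\gtrsim N^2$ points of $\Gamma$ above $X_0$. Among these, discard the rows with fewer than half the average number of points. The remaining set $\Gamma_0$ has $\gtrsim N^2$ points, with $\gtrsim N$ in each of its rows. Let $Y_0$ be its second projection. We claim that

$$\Sigma=\Big\{\gamma-\sum_\theta i_\theta d_\theta:\ \gamma\in\Gamma_0,\ i_1,\dots,i_8\in X_0\Big\}\quad\text{satisfies}\quad|\Sigma|\lesssim N^2.\tag{3}$$

By (2), the first coordinate takes $\lesssim N$ values. The second lies in $Y_0+B$, where $B=\sum_\theta\alpha_\theta\cdot X_0$. For $j\in Y_0$, $a\in B$ and each of the $\gtrsim N$ integers $i$ with $(i,j)\in\Gamma_0$, we have

$$\beta(j+a)=(\alpha i+\beta j)+(\beta a-\alpha i).$$

Thus each element of $\beta\cdot(Y_0+B)$ is the sum of $\gtrsim N$ different pairs from $L(\Gamma)\times(\beta\cdot B-\alpha\cdot X_0)$. By (2), there are $\lesssim N^2$ such pairs. Hence $|Y_0+B|\lesssim N$, which proves (3).

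*Step 4: the random box.* For $i\in X_0$, use (a) to fix a set $S_i$ of exactly $p$ columns in $[i-1,i+2)$. These sets are disjoint, because the elements of $X_0$ are congruent modulo $3$. For $j\in Y_0$, fix a set $T_j$ of exactly $\lceil p/\Delta^3\rceil$ rows in $[j,j+1)$.

Call $v\in[b]^8$ *good* if:

- $z_0\in S_i\times T_j$ for some $\gamma=(i,j)\in\Gamma_0$; and
- for each $\theta$, there are $i_\theta,i'_\theta\in X_0$ with $\xi_\theta(v_\theta)\in S_{i_\theta}$ and $\xi'_\theta\in S_{i'_\theta}$.

This has probability at least

$$\frac{|\Gamma_0|\,p^2}{\Delta^3h^2}\Big(\frac{|X_0|\,p}{2h}\Big)^{16}\gtrsim1.$$

For good $v$, put $\hat z(v)=\gamma+\sum_\theta(i_\theta-i'_\theta)d_\theta$. Conditional on $v$ being good, $\gamma$ and all $i_\theta,i'_\theta$ are independent and uniform. Let $U=\gamma-\sum_\theta i'_\theta d_\theta$, and let $U'$ be an independent copy of $U$. By the Cauchy–Schwarz inequality and (3),

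$$\Pr[\hat z(v)\in\Gamma_0\mid v\text{ good}]=|\Gamma_0|\Pr[U=U']\ge|\Gamma_0|/|\Sigma|\gtrsim1.$$

Now let $v\ne v'$, say $v_\theta\ne v'_\theta$, and fix all random choices except $\xi_\theta(v'_\theta)$. For both indices to be good with $\hat z(v)=\hat z(v')$, this number must lie in one prescribed set $S_i$. That has probability at most $1/|X_0|\lesssim1/N$.

So, for an absolute constant $c_1$, the expected number of distinct points of $\Gamma_0$ of the form $\hat z(v)$ is at least

$$\Delta^{-c_1}b^8-\Delta^{c_1}b^{16}/N.$$

This is at least $\frac12\Delta^{-c_1}b^8$ if $c\ge2c_1+1$. Since $|\Gamma_0|\lesssim N^2$, some $\gamma^*\in\Gamma_0$ has this form with probability $\gtrsim b^8/N^2$.

Take $z\in\Pi_2$ that rounds down to $\gamma^*$. If $\hat z(v)=\gamma^*$, then $\|z-z(v)\|_\infty\le1+2+8\cdot3\cdot2=51$. Hence $|L_\theta(z)-L_\theta(z(v))|\le153$ for all $\theta$. Since $z$ survived the first removal in Step 2, it is captured. Taking $c$ large enough completes the proof. ∎

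**Observation 1.** The scale and the rounding occur only in the analysis. The algorithm never has to find them, which is why it works for arbitrary real data.

**Theorem 1.** *There is $\delta_2\in(0,1]$ such that the ridge problem of size $h$ can be solved in $O(h^{2-\delta_2})$ expected time.*

**Proof.** Let $c$ be as in Lemma 4, and let $\delta_1$ be the constant of Lemma 3 for the fixed formula and polynomial described below. Set

$$\Delta=\lfloor h^\eta\rfloor,\qquad p=\Delta^{c+7},\qquad b=\lceil(2W+1)^{8/\delta_1}\rceil.$$

For a small enough constant $\eta>0$, Lemma 4 applies to all large $h$. We keep a running maximum for each column, and update it only with true values of $F$ in that column. The following three phases together account for every grid point. The data structures are standard [5].

*Long runs.* All $O(hN)$ runs can be found by binary search in $\tilde O(hN)$ time. At most $2h^2/P$ of them are long. Each splits into $O(p)$ *stretches* on which $k_3,\dots,k_8$ are constant. So the long runs give $O(h^2/\Delta)$ stretches, again found by binary search.

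On a vertical stretch, $F$ equals $F_2(t)$ plus an affine function of $t$. Its maximum is found in $O(\log^2h)$ time from a balanced tree over $T$ whose nodes store the upper hulls of the points $(t,F_2(t))$.

On a horizontal stretch, $F$ equals $F_1(s)$ plus an affine function of $s$. Store that affine function at the $O(\log h)$ nodes representing the stretch in a balanced tree over $S$. Compute the upper envelope at every node, and evaluate each column along its path to the root. The phase takes $\tilde O(h^2/\Delta)$ time.

*Captured points.* Draw $\lceil\Delta^{c+1}N^2/b^8\rceil$ independent boxes. For each box and each $o\in\{-W,\dots,W\}^8$, form tables holding:

- the column $s$ of rank $k_1(z(v))+o_1$, together with $F_1(s)$;
- the row $t$ of rank $k_2(z(v))+o_2$, together with $F_2(t)$;
- for $\theta\ge3$, the ends and coefficients of the piece of $F_\theta$ that follows exactly $k_\theta(z(v))+o_\theta$ breakpoints.

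Flags mark infinite ends and ranks that are out of range. The data for direction $\theta$ are $\theta$-tables. Let $\Phi$ state that all these objects exist and that $L_\theta(s,t)$ lies in the selected piece for every $\theta\ge3$. Under $\Phi$, the value $F(s,t)$ is a fixed polynomial in the tables.

The column is constant on each fibre, so we can update the column maxima with the fibre maxima from Lemma 3. Every captured point occurs for some box, $o$ and $v$. One box costs $\tilde O((2W+1)^8b^{8-\delta_1})=\tilde O(b^8)$ expected time. The total is $\tilde O(\Delta^{c+1}N^2)$, which is $\tilde O(h^2/\Delta)$.

*Remaining points.* Ranks are monotone along rows. Hence the grid points captured through a single point $z(v)$ form one interval in each of at most $2W+1$ rows. Binary search finds these intervals for all boxes, and their number is $O(\Delta^{c+1}N^2W)=O(h^2/\Delta)$.

After sorting, the uncaptured points in short horizontal runs are represented by $O(h^2/\Delta)$ disjoint horizontal segments. The short vertical runs form $O(hN)$ vertical segments. Report the intersections of the two families by a sweep, and evaluate $F$ at each one in $O(\log h)$ time.

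Apart from at most $4hP$ points near the border, the reported points are hard and uncaptured. By Lemma 4, their expected number is at most $h^2/\Delta+e^{-\Delta}h^2$.

The total expected time is therefore $\tilde O(h^2/\Delta)$, and we take $\delta_2=\eta/2$. ∎

### 3.3 Resolution method

We first find worst-case alternatives for many locations at once.

**Theorem 2.** *There is $\delta_3>0$ such that, for any edges $e_x,e_y$ and any set $S$ of $O(m)$ points of $e_x$, the values $\max_{y\in e_y}r(x,y)$ for all $x\in S$ can be computed in $O(m^{2-\delta_3})$ expected time. Moreover, after $\tilde O(m)$ preprocessing, $r(x,y)$ can be evaluated anywhere on $e_x\times e_y$ in $\tilde O(1)$ time.*

**Proof.** Use arc lengths as coordinates. For each $e$, cut $e_x\times e_y$ at the breakpoints of $c_e(x)$ and $c_e(y)$. In each resulting rectangle on which $c_e(y)-c_e(x)$ changes sign, cut also along its zero line. This gives a subdivision of constant size on whose faces $r_e$ is affine. We call its sides *creases*. By Lemma 1, each crease lies on a line $L_\theta=a$. Over all $e$, there are $O(m)$ creases and $O(m)$ vertices.

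Each relatively open face is the preimage of a product of intervals under $(L_1,\dots,L_8)$. A multilevel segment tree [5] sums the affine coefficients of the faces containing a query point. This proves the second assertion.

Let $T$ be the set of partition points of $e_y$. Add arbitrary points of the two edges so that $S$ and $T$ have $\Theta(m)$ elements. Put $h=\lceil m^{1/4}\rceil$ and $H=\lceil h^{1+\delta_2/3}\rceil$, where we may assume that $m$ is large. Split $S$ and $T$ into groups of between $h/2$ and $h$ consecutive points. Each pair of groups spans a closed rectangle, called a *block*.

A crease meets $O(m/h)$ blocks, so all incidences can be listed in $\tilde O(m^2/h)$ time. Call a block *regular* if it contains no vertex and meets at most $H$ creases. Only $O(m+m^2/(hH))$ blocks are not regular, and in those we evaluate $r$ at every grid point.

In a regular block, the creases of one function $r_e$ are pairwise disjoint chords. Consider such a chord through the interior of the block, on the line $L_\theta=a$. By continuity, the expression of $r_e$ on the side $L_\theta>a$ exceeds the other expression by $\kappa(L_\theta-a)$, for some $\kappa\in\mathbb R$. Subtracting $\kappa(L_\theta-a)^+$ for each chord leaves a locally affine, hence affine, function on the block.

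Summing over $e$, the function $r$ on the block is an affine function plus at most $H$ terms $\kappa(L_\theta-a)^+$. The affine part is obtained from the values at three corners, and is absorbed into $F_1$ and $F_2$. So the block is a ridge problem of size $H$. By Theorem 1, the total expected time is

$$\tilde O\Big(\frac{m^2}{h}+mh^2+\frac{m^2h}{H}+\frac{m^2}{h^2}H^{2-\delta_2}\Big)=\tilde O\big(m^{2-\delta_2/12}\big).\qquad∎$$

It remains to minimise over the continuum of locations. We run Clarkson's sampling method [14] on all partition edges of an edge simultaneously, and analyse it by the argument of Gärtner and Welzl [17].

**Algorithm 1: exact algorithm for unknown constant demand.**

For each $e_x\in E$, set $B_I=\emptyset$ for every partition edge $I\subseteq e_x$, and perform the following round three times.

1. Draw a sample $Q$ of $k=\lceil m^{3/2}\rceil$ independent uniform points of $PP$. Compute the upper envelope of the functions $r(\cdot,y)$, $y\in Q$, on $e_x$.
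2. For each $I$, find the minimum $\mu_I$ and the leftmost minimiser $x_I$ of $\max_{y\in Q\cup B_I}r(\cdot,y)$ on $I$.
3. For each $e_y\in E$, apply Theorem 2 to the points $x_I$. This gives all values $r(x_I)$.
4. For each $I$, add to $B_I$ every *violator*, that is, every $y\in PP$ with $r(x_I,y)>\mu_I$. Scan only the edges $e_y$ whose maximum in Step 3 exceeds $\mu_I$.

Return the point with the least regret found in Step 3.

**Theorem 3.** *There is an absolute constant $\delta>0$ such that Algorithm 1 solves the MMR-EMCLP with unknown constant demand realisations exactly in $O(m^{4-\delta})$ expected time.*

**Proof.** Fix $I$. For non-empty $B\subseteq PP$, let $\operatorname{sol}(B)$ be the lexicographically least pair $(\mu,x)$ with $x\in I$ and $r(x,y)\le\mu$ for all $y\in B$. Enlarging $B$ cannot decrease this pair.

The functions $r(\cdot,y)$ are convex and piecewise affine on $I$. Hence $B$ has a *basis*: a subset of at most two elements with the same solution. Indeed, among the functions active at the solution, take one with negative left derivative, unless $x$ is the left end of $I$. Take also one with non-negative right derivative, unless $x$ is the right end.

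*Correctness.* Let $B^*$ be a basis of $PP$. If no element of $B^*$ is a violator in some round, then

$$\operatorname{sol}(B^*)\le(\mu_I,x_I)\le\operatorname{sol}(PP)=\operatorname{sol}(B^*),$$

so $x_I$ minimises $r$ on $I$. Otherwise a new element of $B^*$ enters $B_I$, which can happen at most twice. So one of the three rounds finds the minimum of $r$ on $I$.

*Running time.* Condition on $B_I$ at the start of a round, and add one more uniform point to $Q$. If it is a violator, then deleting it changes the solution of the enlarged set. At most two of the $k+1$ sampled points have this property, since bases have at most two elements. By exchangeability, the expected number of violators is at most $2|PP|/(k+1)=O(m^{1/2})$.

For one edge $e_x$, Step 1 computes the envelope of $O(m^{5/2})$ segments, which takes $\tilde O(m^{5/2})$ time [19]. Step 2 takes $\tilde O(m^{5/2}+m\sum_I|B_I|)$ time. In Step 4, each scan takes $\tilde O(m)$ time by the second assertion of Theorem 2, and finds at least one violator. These steps therefore take $\tilde O(m^{5/2})$ expected time. Step 3 takes $O(m^{3-\delta_3})$ expected time.

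Summing over $e_x$ gives $\tilde O(m^{7/2})+O(m^{4-\delta_3})$. Take $\delta=\min\{\delta_3,1/3\}$. ∎

## 4 The Unknown Linear Demand Case

For linear realisations, the regret changes its expression along conics [3, Section 4], so the method of Section 3 does not apply. We give an approximation scheme instead.

Write $w_e(u)=(1-u)w_e(0)+u\,w_e(1)$. The bounds say exactly that $w_e(i)\in[lb_e(i),ub_e(i)]$ for $i=0,1$. For each of the $2m$ indices $a=(e,i)$, let $\bar w_a$ and $\hat w_a$ be the midpoint and half-length of this interval. Put

$$\phi_{e,0}(x)=\int_{C_e(x)}(1-u)\,du,\qquad\phi_{e,1}(x)=\int_{C_e(x)}u\,du.$$

On each edge, these functions are continuous and piecewise quadratic with $O(1)$ pieces. Define $\bar g=\sum_a\bar w_a\phi_a$ and $D(x,y)=\sum_a\hat w_a|\phi_a(y)-\phi_a(x)|$. Maximising over each interval separately gives

$$r(x,y)=\bar g(y)-\bar g(x)+D(x,y).\tag{4}$$

Let $x_0$ maximise $\bar g$, and put $r_0=r(x_0)$. Both can be found in $O(m^2\log m)$ time by sweeping the edges. The next proposition adapts the midpoint bound of Kasperski and Zieliński [18].

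**Proposition 1.** *We have $D(x^*,x_0)\le r^*\le r_0\le2r^*$.*

**Proof.** By (4) and the choice of $x_0$, we have $r(x_0,x^*)\le D(x^*,x_0)\le r(x^*,x_0)\le r^*$. The triangle inequality for $D$ then gives $r(x_0,y)\le r(x_0,x^*)+r(x^*,y)\le2r^*$ for every $y$. ∎

We may thus assume $r_0>0$ and restrict the facility to $\mathcal X=\{x:D(x,x_0)\le r_0\}$. This set meets each edge in $O(m)$ closed intervals.

Let $q_a$ be the function $\hat w_a(\phi_a-\phi_a(x_0))$, truncated to $[-r_0,r_0]$. No truncation occurs on $\mathcal X$. For $|q|\le r_0$, the function $u\mapsto|u-q|-|u|$ is constant on $u\ge r_0$ and on $u\le-r_0$. Hence, for $x\in\mathcal X$ and $y\in G$,

$$r(x,y)=r(x_0,y)+\bar g(x_0)-\bar g(x)+\sum_a\big(|q_a(y)-q_a(x)|-|q_a(y)|\big).\tag{5}$$

### 4.1 Resolution method

Given $\varepsilon\in(0,1]$, let $M=\lceil C\varepsilon^{-2}\log(m/\varepsilon)\rceil$ for a large constant $C$, and let $\sigma=r_0/M$. We use the standard device of rounding to randomly shifted grids. With independent uniform $U_a\in[0,1)$, put

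$$\tilde q_a=\sigma\lfloor q_a/\sigma+U_a\rfloor.$$

On each edge, the $O(M)$ jumps of $\tilde q_a$ are found by solving quadratic equations. Define $\tilde r(x,y)$ by replacing $q_a$ with $\tilde q_a$ in (5).

**Lemma 5.** *With probability at least $1-1/m$, we have $|\tilde r(x,y)-r(x,y)|\le\varepsilon r_0/4$ for all $x\in\mathcal X$ and $y\in G$.*

**Proof.** First fix $x$ and $y$, and let $Z_a=|\tilde q_a(y)-\tilde q_a(x)|-|\tilde q_a(y)|$. The rounding is monotone and unbiased, and it fixes $0$. So $\mathbb EZ_a$ is the corresponding term of (5).

Moreover, $|Z_a-\mathbb EZ_a|\le3\sigma$ and $\mathbb E|Z_a|\le\mathbb E|\tilde q_a(x)|=|q_a(x)|$. Therefore

$$\sum_a\operatorname{Var}Z_a\le6\sigma\sum_a|q_a(x)|\le6\sigma r_0.$$

By Theorem C, the error at $(x,y)$ exceeds $\varepsilon r_0/20$ with probability at most $2e^{-\Omega(\varepsilon^2M)}$.

Now cut the network into $O(m^2M)$ subedges on which every $q_a$ is monotone and the variations of all $q_a$ sum to at most $\sigma$. This is possible because each $q_a$ has $O(1)$ monotone pieces per edge and a range of length at most $2r_0$. Include the ends of the intervals of $\mathcal X$ among the cut points.

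On one subedge, the total variation of all $\tilde q_a$ is $\sigma$ times a sum of independent $0/1$ variables whose mean is at most $1$. By Theorem C, this variation exceeds $\varepsilon r_0/20$ with probability at most $2e^{-\Omega(\varepsilon M)}$.

For large $C$, a union bound shows that, with probability at least $1-1/m$, no subedge and no pair of cut points in $\mathcal X\times G$ exceeds these thresholds. In that event, move $x$ and $y$ to ends of their subedges, keeping $x$ in $\mathcal X$. The rounded sum in (5) changes by at most $3\varepsilon r_0/20$, and the exact sum by at most $3\sigma\le\varepsilon r_0/20$. The total error is at most $\varepsilon r_0/4$. ∎

**Theorem 4.** *For unknown linear demand realisations and $\varepsilon\in(0,1]$, one can compute in $O(m^3\varepsilon^{-2}\log^2(m/\varepsilon))$ time a point $x$ that satisfies $r(x)\le(1+\varepsilon)r^*$ with probability at least $1-1/m$.*

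**Proof.** Split each edge into $O(mM)$ *cells*, each a point or an open interval, on which all $\tilde q_a$ and membership in $\mathcal X$ are constant. For a cell $I$, the number

$$\psi_I=\bar g(x)+\sup_{y\in G}\tilde r(x,y)$$

does not depend on $x\in I$. To compute it, use the identity

$$|\tilde q_a(y)-\tilde q_a(x)|=\sigma\sum_{j=-M}^{M}\big|\mathbf 1[\tilde q_a(y)\ge j\sigma]-\mathbf 1[\tilde q_a(x)\ge j\sigma]\big|.$$

Each indicator changes $O(1)$ times along an edge. So on $e_x\times e_y$, the rounded sum in (5) is a weighted sum of the indicator functions of $O(mM)$ axis-parallel rectangles.

Store the cells of $e_y$ in a segment tree supporting range additions and a global maximum. Initialise each cell with the supremum of $r(x_0,\cdot)+\bar g(x_0)$ over it. Sweeping $e_x$, adding and removing rectangles, takes $O(mM\log(mM))$ time. Over all pairs of edges, this gives every $\psi_I$ within the stated bound.

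Suppose that the event of Lemma 5 holds. Then $|r(x)-(\psi_I-\bar g(x))|\le\varepsilon r_0/4$ on every cell $I\subseteq\mathcal X$, and by continuity also on its closure. Return a point minimising $\psi_I-\bar g(x)$ over all these closures. Since $x^*\in\mathcal X$, its regret is at most $r^*+\varepsilon r_0/2$. By Proposition 1, this is at most $(1+\varepsilon)r^*$. ∎

**Observation 2.** With the functions $c_e$ in place of the $\phi_a$, the same proof gives Theorem 4 for constant realisations.

## 5 Conclusions and Outlook

The MMR-EMCLP with constant realisations can be solved exactly with an exponent strictly below four, on all networks and for arbitrary real data. For both constant and linear realisations, any fixed relative accuracy can be reached in nearly cubic time.

The exact result is asymptotic. We have not evaluated $\delta$, which is very small, and Algorithm 1 is not intended for practical use. It would be interesting to obtain a substantial value of $\delta$ and to remove the randomisation. We have not lowered the exponent of the *exact* problem with linear realisations, which remains open.

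## References

1. J. Alman, B. Li, N. Pant, K. Pratt, R. Williams. Finding hypercliques faster than brute force. arXiv:2611.05082, 2026.
2. J. Alman, V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
3. M. Baldomero-Naranjo, J. Kalcsics, A. M. Rodríguez-Chía. Minmax regret maximal covering location problems with edge demands. arXiv:2409.11872.
4. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.
5. M. de Berg, O. Cheong, M. van Kreveld, M. Overmars. *Computational Geometry: Algorithms and Applications*. Springer, 2008.
6. O. Berman, J. Kalcsics, D. Krass. On covering location problems on networks with edge demand. *Computers & Operations Research* 74, 2016.
7. O. Berman, J. Wang. The minmax regret gradual covering location problem on a network with incomplete information of demand weights. *European Journal of Operational Research* 208, 2011.
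8. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
9. K. Bringmann, E. Gorbachev. Rectangular $k$-wise matrix multiplication, triangle listing, and unified fine-grained refutations. arXiv:2612.27091, 2026.
10. T. M. Chan, R. Itakura, Z. Ma, Y. Yu. The 3-uniform hyperclique hypothesis is false. arXiv:2611.06813, 2026.
11. T. M. Chan, M. Lewenstein. Clustered integer 3SUM via additive combinatorics. *STOC*, 2015.
12. A. Chernikov, F. Westhead. On $n$-distality, $n$-triviality and hypergraph regularity in NIP theories. arXiv:2605.04714, 2026.
13. R. Church, C. ReVelle. The maximal covering location problem. *Papers of the Regional Science Association* 32, 1974.
14. K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM* 42, 1995.
15. B. Dudek, N. Fischer, G. Gokaj, C. Jin, M. Künnemann, X. Mao, M. Redžić. Classifying identities: subcubic distributivity checking and hardness from arithmetic progression detection. arXiv:2603.28843, 2026.
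16. N. Fischer. The hyperclique hypothesis is false. arXiv:2611.03880, 2026.
17. B. Gärtner, E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry* 25, 2001.
18. A. Kasperski, P. Zieliński. An approximation algorithm for interval data minmax regret combinatorial optimization problems. *Information Processing Letters* 97, 2006.
19. M. Sharir, P. K. Agarwal. *Davenport–Schinzel Sequences and Their Geometric Applications*. Cambridge University Press, 1995.
20. T. Tao, V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.
21. M. Tong. Homogeneous hypergraph regularity lemmas via $k$-strong honest definitions. arXiv:2607.19202, 2026.

## Appendix: Technical Notes

**Theorem A** (Bringmann and Gorbachev [9, Theorem 1.6]). *For constants $k>j\ge2$ there is $\epsilon_j>0$ such that all $k$-hypercliques of a $j$-uniform $k$-partite hypergraph on $n$ vertices can be listed deterministically in $\tilde O(n^{(1-\epsilon_j)k}+t)$ time, where $t$ is their number.*

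We use $k=8$ and $j=7$, with eight parts of size $b$. The hyperedges missing part $\theta$ are the entries of the $\theta$-table that equal $1$. The hypercliques are then exactly the elements of the cylinder intersection.

The next statement is the Balog–Szemerédi–Gowers theorem [20, Theorem 2.29] followed by the Plünnecke–Ruzsa inequality [20, Section 6.5]. Here $kA$ denotes the $k$-fold sumset, whereas $\lambda\cdot A$ in Section 3 denotes a dilate.

**Theorem B.** *Let $\kappa\ge2$, and let $A,B\subset\mathbb Z$ have at most $\kappa N$ elements each. Let $H\subseteq A\times B$ satisfy $|H|\ge N^2/\kappa$ and $|\{a+a':(a,a')\in H\}|\le\kappa N$. Then some $A_0\subseteq A$ has $|A_0|\ge\kappa^{-O(1)}N$ and $|kA_0-lA_0|\le\kappa^{O(k+l)}N$ for all $k,l\ge1$. The implied constants are absolute.*

**Theorem C** (Bernstein's inequality [8, Chapter 2]). *Let $Z$ be a sum of independent random variables, each within $K$ of its mean. Then, for $\tau>0$,*

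$$\Pr\big[|Z-\mathbb EZ|>\tau\big]\le2\exp\Big(-\frac{\tau^2}{2\operatorname{Var}Z+2K\tau/3}\Big).$$
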